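\documentclass[twocolumn,9pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Ns}{N^\star}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}
\title{The Sample Complexity of Angles Between\\ Stationary Ergodic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithmic inner product of Chattopadhyay assigns an angle to a pair of
stationary processes. The angle is unchanged when both are shrunk toward white
noise by a scalar $\alpha$, and it was proposed as a feature that stays
identifiable under severe noise. We determine how much data this
identification takes, for binary Markov chains of order $m$ with bounded
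log-odds. There is a transition at $\alpha\asymp m^{-1/2}$. Below it,
$\Theta(2^{m/2}/\alpha^2)$ symbols are necessary and sufficient. Above it, the
number is
$(2\cosh\alpha)^m\exp(-\Theta(\alpha^{-2})+O(\alpha\sqrt m))$,
and the lower bound holds even for deciding whether a process is nearly
parallel or nearly antiparallel to a known biased coin. Thus at any fixed
noise level the angle costs exponentially more symbols than the chain has
contexts, while a much weaker signal is exponentially cheaper to measure. The
main tool is a recursive construction of two random, weakly biased sources
that share $k$ moments and yet point in opposite directions after
$O(\alpha^{-2}+k^{1/3})$ symbols.
\end{abstract}

\section{Preliminary Concepts}

\begin{notn}[Words and Constants]
Let $\Sigma=\{-1,+1\}$. We write $U$ for the law of fair coin tosses, $\E_U$
for the average over a uniformly drawn word, and $S(v)$ for the sum of the
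symbols of a word $v$. Distances between laws are in total variation. We fix
$A\geq1$ and $\delta\in(0,\pi/2)$. For $m\geq1$ and $0<\alpha\leq A$, put
\[
s=\alpha^2m,\qquad \beta=\tanh\alpha,\qquad \gamma=\tfrac12(1+\tanh A)<1 .
\]
Unnamed constants may depend on $A$, $\delta$ and on fixed tolerances
$\epsilon,\eta$, but never on $m$ or $\alpha$.
\end{notn}

\begin{defn}[Markov Chains in Logarithmic Coordinates]
For $f:\Sigma^m\to\mathbb R$, let $G_f$ be the stationary ergodic process in
which, given that the last $m$ symbols form the \emph{context} $w$, the next
symbol is $\sigma$ with probability $e^{\sigma f(w)}/(2\cosh f(w))$.
\end{defn}

Chattopadhyay~\cite{C18}, extending the group law of~\cite{CL14}, adds and
scales processes by adding and scaling their log-odds. His inner product
averages the product of the log-odds along a uniformly random string. On
Markov chains this reads
\[
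G_f+G_h=G_{f+h},\quad \alpha G_f=G_{\alpha f},\quad
\langle G_f,G_h\rangle=4\,\E_U[fh].
\]
We use nothing else from~\cite{C18}. Noise is modeled there by the map
$G\mapsto\alpha G$, which preserves the angle
\[
\angle(G_f,G_h)=\arccos\frac{\E_U[fh]}{\sqrt{\E_U[f^2]\,\E_U[h^2]}} .
\]

\begin{defn}[Sample Complexity of the Angle]
Let $\mathcal F_m$ be the set of $f:\Sigma^m\to[-1,1]$ with
$\E_U[f^2]\geq1/2$. We denote by $\Ns(m,\alpha)$ the least $N$ for which some
estimator has the following property. For all $f,h\in\mathcal F_m$, given $N$
consecutive symbols from each of two independent streams with laws
$\alpha G_f$ and $\alpha G_h$, it returns $\angle(G_f,G_h)$ to within
$\delta$, with probability at least $2/3$. The estimator knows $m$ and
$\alpha$.
\end{defn}

Our main result, Proposition~\ref{main}, gives matching bounds on $\Ns$. The
difficulty is that the angle weights contexts uniformly, whereas the data
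weight them by an unknown stationary law.

\begin{rem}[Relationship to Earlier Work]
The evidence for identifiability in~\cite{C18} is a simulation with two
states, and we know of no earlier study of $\Ns$. The closest result for this
class of chains is due to Skorski~\cite{Sk26}. For fixed $\beta<3/5$, he finds
that learning the chain costs $(2/(1-\beta))^{m+o(m)}$ symbols. For the angle
we obtain the base $2/\sqrt{1-\beta^2}=2\cosh\alpha$.

Several of our tools are standard. Collision statistics and priors with random
signs give square-root rates in distribution testing~\cite{GR,Pan}; see
\cite{DDG} for Markov trajectories. Lower bounds from priors with equal
moments appear in~\cite{LNS,WY}, and we use them in the manner
of~\cite{RRSS}, where no item is sampled more often than the number of matched
moments. Such priors have been applied to the entropy rate of Markov
chains~\cite{HJL} and to reweighted averages over many categories~\cite{ZBHK}.
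With independent samples, the probabilities of the categories can be chosen
freely. Here they must be generated by $f$ itself, out of biases of size
$\alpha$. Sections~\ref{secmom} and~\ref{secproc} solve this problem at the
optimal cost.
\end{rem}

\subsection{Weakly Biased Sources}

\begin{defn}[Source]
A \emph{source} is a law $D$ on $\Sigma^\omega$ under which every symbol has
conditional mean in $[-\beta,\beta]$, given the earlier symbols. We write
$D(v)$ for the probability of the prefix $v$. We define $f_D(v)\in[-1,1]$ by
letting $\tanh(\alpha f_D(v))$ be the conditional mean after $v$.
\end{defn}

These are the sources of Santha and Vazirani~\cite{SV}. A mixture of sources
is a source. If $|f|\leq1$, the future of $\alpha G_f$ is a source, whether or
not we condition on earlier symbols. The sources with $f_D\equiv\pm1$ are the
biased coins
\[
P_\pm(v)=e^{\pm\alpha S(v)}(2\cosh\alpha)^{-|v|}.
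\]

\begin{lem}[Elementary Bounds]\label{elem}
Let $D,D'$ be sources, and let $W=2^jD$ and $W'=2^jD'$ on $\Sigma^j$.
\begin{enumerate}
\item $(1-\gamma)^j\leq D(v)\leq\gamma^j$ for every $v\in\Sigma^j$.
\item $\E_UW^2\leq e^{\alpha^2j}$. If $\alpha^2j\leq1$, then $D$ is within
$\alpha\sqrt j$ of $U$ on $\Sigma^j$, and $\E_U|WW'-1|\leq5\alpha\sqrt j$.
\item $D(v)\geq(2\cosh\alpha)^{-j}e^{-\alpha\sqrt{j/\eta}}$ for all but a
fraction $\eta$ of the words $v\in\Sigma^j$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(1) Each conditional probability lies in $[1-\gamma,\gamma]$.
(2) A symbol $\sigma$ multiplies $W$ by $1+\sigma b$, where $|b|\leq\alpha$
depends only on earlier symbols. This gives the second moment, and hence
$\E_U(W-1)^2\leq2\alpha^2j$ when $\alpha^2j\leq1$. The rest follows by
Cauchy--Schwarz.
(3) We have
\[
\ln D(v)\geq\alpha\sum_{i=1}^j v_if_D(v_1\cdots v_{i-1})-j\ln(2\cosh\alpha).
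\]
Under $U$ the sum is a martingale with variance at most $j$, and Chebyshev's
inequality applies.
\end{IEEEproof}

\section{Matching Moments of Random Sources}\label{secmom}

We need two random sources that cannot be told apart from a few samples,
although along a typical uniform string one turns into $P_+$ and the other
into $P_-$.

\begin{defn}[Matched Pair]
Two random sources $D^+,D^-$, each taking finitely many values, form a
\emph{$(K,\epsilon,t)$-pair} if the following hold.
\begin{enumerate}
\item For all words $v_1,\dots,v_k$ with $k\leq K$,
\[
\E\prod_iD^+(v_i)=\E\prod_iD^-(v_i).
\]
\item Let $X\sim U$ be independent of the sources. There is an integer-valued
time $\vartheta(X)\geq0$ with $\E\vartheta\leq t$ such that, for each sign,
with probability at least $1-\epsilon$,
\[
f_{D^\pm}(X_1\cdots X_i)=\pm1\quad\text{for all } i\geq\vartheta .
\]
\end{enumerate}
\end{defn}

\begin{defn}[Splice]
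Let $a,a'\geq1$ be integers, $z\in[-1,1]$, and $D',D''$ sources. The source
$[z;D',D'']_{a,a'}$ follows the mixture
$B_z=\frac{1+z}2P_++\frac{1-z}2P_-$ until the running sum first equals $a$ or
$-a'$. It then starts $D'$ or $D''$, respectively. We call these the
\emph{upper} and \emph{lower} exits.
\end{defn}

Under $U$ the exit time has mean $aa'$, and the lower exit has probability
$a/(a+a')$. A word $x$ that has not exited has probability $B_z(x)$, which is
affine in $z$. A word $xy$ that takes the upper exit at the end of $x$ has
probability $B_z(x)D'(y)$, and then $B_z(x)$ is a constant multiple of
$1+z\tanh(\alpha a)$. The lower exit is similar. So for $k$ words, of which
$k'$ take the upper exit and $k''$ the lower, the splice $D$ satisfies
\begin{equation}\label{factor}
\prod_iD(v_i)=\Phi(z)\prod_{\text{upper}}D'(y_i)\prod_{\text{lower}}D''(y_i).
\end{equation}
Here $\Phi$ is a polynomial of degree at most $k$, divisible by
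$(1+z\tanh\alpha a)^{k'}$ and by $(1-z\tanh\alpha a')^{k''}$. We will combine
this with the identity
\begin{equation}\label{diff}
\sum_{j=0}^d(-1)^j\binom dj q(j)=0\qquad\text{whenever }\deg q<d .
\end{equation}

\begin{lem}[Seed]\label{seed}
For every $K\geq1$ and $\eta\in(0,1)$ there is a
$(K,2\eta,C\alpha^{-2})$-pair, where $C$ depends only on $K,\eta,A$.
\end{lem}
\begin{IEEEproof}
Choose $a=O(1/\alpha)$ such that $\tau=\tanh(\alpha a)$ satisfies
$2^KK(1-\tau)\leq\eta$, and let $a'=a\lceil1/\eta\rceil$. For $0\leq j\leq K$
put
\[
z_j=-1+\frac jK,\qquad
\omega_j=(-1)^j\binom Kj\frac{1-\tau}{1+\tau z_j}.
\]
Then $\omega_0=1$ and $\sum_{j\geq1}|\omega_j|\leq\eta$. Draw $j$ with
probability proportional to $|\omega_j|$, and let
\[
D^\pm=[z_j;P_{\pm(-1)^j},P_+]_{a,a'} .
\]
Consider at most $K$ words. If none takes the upper exit, the two moments are
equal. Otherwise, by Eq.~\eqref{factor}, their difference is a multiple of
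$\sum_j\omega_j\Phi(z_j)$, where $\Phi(z)/(1+\tau z)$ is a polynomial of
degree less than $K$. This vanishes by Eq.~\eqref{diff}.

Let $\vartheta$ be the exit time. With probability at least $1-2\eta$ we have
$j=0$ and $X$ takes the upper exit, after which the source is $P_\pm$.
\end{IEEEproof}

The cost of the seed grows with $K$. The next step becomes \emph{cheaper} as
$K$ grows. The first unmatched moment needs $K+1$ words to take the same exit,
so it is very sensitive to a small bias toward that exit.

\begin{lem}[Raising the Order]\label{raise}
Suppose a $(K,\epsilon,t)$-pair exists. Let $1\leq d\leq K+1$ and $a\geq1$ be
integers, and put $\tau=\tanh(\alpha a)$. Then there is a
$(K+d,\epsilon+\epsilon',t+a^2)$-pair, with
\[
\epsilon'=2\Big(\exp\big(d\,e^{-K\tau/(2d)}\big)-1\Big).
\]
\end{lem}
\begin{IEEEproof}
Let $D^\pm$ be the given pair. For $0\leq j\leq d$ put
\[
\omega_j=(-1)^j\binom dj(1+\tau j/d)^{-K-1}.
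\]
Draw $j\in\{-d,\dots,d\}$ with probability proportional to $|\omega_{|j|}|$.
The new source of sign $\pm$ is $[j/d;D',D'']_{a,a}$, where $D',D''$ are
independent given $j$, and:
\begin{itemize}
\item $D'$ is a copy of $D^{\pm(-1)^j}$ if $j\geq0$, and of $D^+$ if $j<0$;
\item $D''$ is a copy of $D^{\pm(-1)^j}$ if $j\leq0$, and of $D^+$ if $j>0$.
\end{itemize}
Consider at most $K+d\leq2K+1$ words. Given $j$, the expectation of
Eq.~\eqref{factor} factors. If $k',k''\leq K$, no factor depends on the sign.
Otherwise exactly one of $k',k''$ exceeds $K$. Say it is $k'$, the other case
being symmetric. The factor from $D''$ then depends neither on $j$ nor on the
sign, and the terms with $j<0$ are the same for both signs. The difference of
the two moments is therefore a multiple of
\[
\sum_{j=0}^d\omega_j\Phi(j/d).
\]
Since $\Phi(z)/(1+\tau z)^{K+1}$ is a polynomial of degree less than $d$,
this vanishes by Eq.~\eqref{diff}.

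Using $1+x\geq e^{x/2}$ on $[0,1]$, we get
\[
\Pr(j\neq0)\leq2\Big(\big(1+e^{-K\tau/(2d)}\big)^d-1\Big)\leq\epsilon'.
\]
When $j=0$, both exits lead to a copy of $D^\pm$. The rest of $X$ is again
uniform, so we may take the new time to be the exit time plus the old
$\vartheta$ of the remaining string.
\end{IEEEproof}

\begin{prop}[Matched Pairs of High Order]\label{pairs}
For every $\eta\in(0,1)$ there is a constant $C_1$ such that, for all
$k\geq1$, there is a $(k,4\eta,C_1\alpha^{-2}+2k^{1/3})$-pair whose common
mean $\bar D=\E D^\pm$ satisfies $\bar D\geq\eta U$.
\end{prop}
\begin{IEEEproof}
For $n\geq4$, Lemma~\ref{raise} applies with
\[
K=n^3,\quad d=(n+1)^3-n^3,\quad a=a_n=\lceil n^{-2/3}/\alpha\rceil .
\]
Here $d\leq7n^2$ and $\tau\geq n^{-2/3}/2$, so the loss is at most
\[
\epsilon_n=2\Big(\exp\big(7n^2e^{-n^{1/3}/28}\big)-1\Big).
\]
Fix $n_0\geq4$ with $\sum_{n\geq n_0}\epsilon_n\leq\eta$. Start from
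Lemma~\ref{seed} with $K=n_0^3$, and apply these steps for
$n=n_0,n_0+1,\dots$ as long as $n^3<k$. The added time is at most
\[
\sum_na_n^2\leq2\alpha^{-2}\sum_{n\geq1}n^{-4/3}+2k^{1/3}.
\]
Finally, replace each source by $U$ with probability $\eta$. The moments stay
equal, and the total failure probability is at most $4\eta$.
\end{IEEEproof}

\section{Modeling Processes with Hidden Angles}\label{secproc}

We now build a Markov chain that follows the coin $P_+$, except that certain
long words trigger a block drawn from a matched pair. These words will be rare
in the data, yet their blocks will cover most of a uniform string.

\begin{notn}[Block Length]
Fix $\epsilon\in(0,1/2)$ and put $\eta=\epsilon/90$. Take $D^\pm$ and
$\bar D$ from Proposition~\ref{pairs} with $k=m$, and let
\[
L=\big\lceil\eta^{-1}(C_1\alpha^{-2}+2m^{1/3})\big\rceil,\qquad M=m-L .
\]
Since $m^{1/3}=(\alpha^{-2})^{1/3}(\sqrt s)^{2/3}$, we have
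\begin{equation}\label{Lsize}
m^{1/3}\leq L=O(\alpha^{-2}+\sqrt s).
\end{equation}
Until Proposition~\ref{hidden}, we assume $s\geq s_0$ for a large constant
$s_0$. This makes $m\geq s/A^2$ as large, and $L/m=O(s^{-1}+m^{-2/3})$ as
small, as we wish.
\end{notn}

\subsection{Cuts and Keys}

The blocks must be located from the context alone. We use the usual marker
construction of a Rokhlin tower.

\begin{lem}[Cuts]\label{cuts}
There is a rule that declares certain times to be \emph{cuts}, using only the
last $r=O(L)$ symbols, with the following properties. In every sequence,
distinct cuts are at least $L$ apart. Under $U$, a given time is a cut with
probability at least $(1-2\eta)/L$.
\end{lem}
\begin{IEEEproof}
Choose $\ell$ such that $p=2^{-\ell}$ lies in $(\eta/(2L),\eta/L]$. A
\emph{marker} consists of $\ell-1$ symbols $+1$ followed by $-1$. Markers
cannot overlap. The \emph{age} of a time is its distance from the end of the
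latest marker. With $J=\lceil2/\eta^2\rceil$, declare a cut when the age is
one of $L,2L,\dots,JL$. This uses $r=JL+\ell$ symbols. Two cuts either share
their latest marker, or the marker of the second ends after the first cut. In
both cases they are at least $L$ apart.

Under $U$, the probability $q_i$ of age $i$ is at most $p$, and is
nonincreasing in $i$. The number of markers ending at $JL$ consecutive times
has mean $JLp$ and variance at most $JLp$. It is therefore zero with
probability at most $1/(JLp)\leq\eta$. Hence
\[
L\sum_{j=1}^Jq_{jL}\geq\sum_{i=L}^{JL}q_i\geq1-Lp-\eta\geq1-2\eta .
\]
\end{IEEEproof}

\begin{defn}[Keys]\label{keys}
Let $R=\lceil3\log_2m\rceil$, and call $R$ consecutive symbols $+1$ a
\emph{run}. A word $u\in\Sigma^M$ is a \emph{key} if
\begin{enumerate}
\item it ends at a cut,
\item its first $M-r$ symbols sum to at most $\sqrt{m/\eta}$, and
\item it contains no run.
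\end{enumerate}
The set of keys is $\K$. A \emph{key time} is a time at which a key ends.
\end{defn}

\begin{defn}[Chain of a Family]
Let $(D_u)_{u\in\K}$ be a family of sources. If a context $w$ ends in $uv$,
with $u\in\K$ and $0\leq|v|<L$, put $f(w)=f_{D_u}(v)$. Otherwise put
$f(w)=1$. The \emph{chain of the family} is $\alpha G_f$.
\end{defn}

By Lemma~\ref{cuts}, a context has at most one such ending. After a key $u$
the chain emits a block of $L$ symbols from $D_u$. Outside blocks it follows
$P_+$.

\begin{lem}[Regeneration]\label{regen}
There is $T=m^{O(1)}$ such that the chain of every family has the following
properties.
\begin{enumerate}
\item From any context, the law of the context $T$ steps later is within
$e^{-m^2}$ of the stationary law $\mu$.
\item $\mu(\K)\leq(\cosh\alpha)^{-m}e^{O(L+\sqrt s)}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Put $g=\lfloor m/2\rfloor$. Let $\mathcal E$ be the event that runs begin at
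times $1$, $g+1$, $2g+1$ and $3g+1$. On $\mathcal E$, every window of length
$M$ ending in $[R,2m]$ contains a run, so there is no key time in that
interval. Since $R+L\leq g$, no block is in progress from time $g$ to time
$2m$. Thus, given any first $g$ symbols that begin with a run, each
continuation realizing $\mathcal E$ has its $P_+$-probability.

It follows that, from every context, $\mathcal E$ has probability at least
\[
\theta=(1-\gamma)^R\,2^{-3R}=m^{-O(1)},
\]
and that the law of the context at time $2m$ given $\mathcal E$ does not
depend on the start. Statement (1) follows with $T=2m\lceil m^2/\theta\rceil$.

Call a key time \emph{opening} if none of the previous $m$ times is a key
time, and \emph{closing} if none of the next $m$ is. The two kinds have the
same stationary frequency, since both count the gaps longer than $m$. The key
at an opening time was emitted entirely outside blocks, so this frequency is
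at most $P_+(\K)$. If $0$ is a key time and $\mathcal E$ occurs, there is a
closing time in $[0,R)$. Hence $\theta\mu(\K)\leq R\,P_+(\K)$. By the second
condition on keys,
\[
P_+(\K)\leq(\cosh\alpha)^{-M}e^{\alpha(\sqrt{m/\eta}+r)},
\]
which gives Statement (2).
\end{IEEEproof}

\subsection{Randomizing the Keys}

Let $\bar\mu$ be the stationary law of the chain in which $D_u=\bar D$ for
every key. We randomize only those keys that are light under $\bar\mu$.

\begin{defn}[Active Keys and the Two Priors]
For $y\in\Sigma^{M-L}$, put $Z(y)=\sum_{v:\,vy\in\K}\bar\mu(vy)$. A key
$u=vy$, with $|v|=L$, is \emph{active} if
\begin{equation}\label{active}
\bar\mu(u)\leq m^22^{-M}\bar\mu(\K)\quad\text{and}\quad
\bar\mu(u)\leq m^22^{-L}Z(y).
\end{equation}
The set of active keys is $\Act$. Under the prior $\Pi_\pm$, the sources
$D_u$ with $u\in\Act$ are independent copies of $D^\pm$, and $D_u=\bar D$ for
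all other keys.
\end{defn}

The first two conditions of Definition~\ref{keys} are independent under $U$.
By Chebyshev's inequality, they hold together with probability at least
$(1-3\eta)/L$. The third condition, and each inequality in
Eq.~\eqref{active}, removes at most a fraction $m^{-2}$ of $\Sigma^M$. Hence
\begin{equation}\label{cover}
1-4\eta\leq L\,U(\Act)\leq1 .
\end{equation}

\begin{lem}[Active Keys Stay Rare]\label{rare}
There is a number $p^\star=(2\cosh\alpha)^{-m}e^{O(L+\sqrt s)}$ such that,
under either prior, with probability at least $1-2^{-m}$, the stationary law
satisfies $\mu(u)\leq p^\star$ for all $u\in\Act$.
\end{lem}
\begin{IEEEproof}
Put $\xi=1/(T+L)$. We first claim that, with the stated probability, for all
$y\in\Sigma^{M-L}$ and $b\in\Sigma^L$,
\begin{equation}\label{average}
\sum_{v:\,vy\in\K}\bar\mu(vy)D_{vy}(b)\leq(1+\xi)Z(y)\bar D(b).
\end{equation}
We may assume $Z(y)>0$. After division by $Z(y)\bar D(b)$, the left side is a
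sum of independent nonnegative terms with total mean $1$. Since
$\bar D(b)\geq\eta2^{-L}$, Eq.~\eqref{active} bounds each random term by
$\kappa=m^2\gamma^L/\eta$. Bernstein's inequality bounds the failure
probability by $\exp(-\xi^2/(3\kappa))$. As $L\geq m^{1/3}$, this is less than
$4^{-m}$. A union bound over the $2^M$ pairs $(y,b)$ proves the claim.

Fix a family satisfying Eq.~\eqref{average}. Run the stationary process with
law $\bar\mu$ up to time $0$, and use the sources $D_u$ at all key times from
$0$ on. Call time $n$ \emph{free} if there is no key time strictly between
$n-L$ and $n$. Every key time is free. Let $p_n(u)$ be the probability that
$n$ is free and that the last $M$ symbols form $u$.

A free time either follows a free time that is not a key time, or ends a
block, and not both. Write $u=x\sigma=yb$, with $\sigma\in\Sigma$ and $|b|=L$.
Then
\begin{multline*}
p_n(u)=\sum_{\sigma':\,\sigma'x\notin\K}p_{n-1}(\sigma'x)P_+(\sigma)\\
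+\sum_{v:\,vy\in\K}p_{n-L}(vy)D_{vy}(b),
\end{multline*}
with $\bar D$ in place of $D_{vy}$ when $n<L$. For $n\leq0$ we have
$p_n=p_0$. So $p_0$ is a fixed point of the recursion with $\bar D$, and it
equals $\bar\mu$ on $\K$. Induction and Eq.~\eqref{average} now give
$p_n\leq(1+\xi)^np_0$ for $n\geq0$.

From time $L$ on, the process follows the chain of the family. Taking
$n=L+T$ and using Lemma~\ref{regen}(1), we obtain
\[
\mu(u)\leq e\,\bar\mu(u)+e^{-m^2}\qquad(u\in\K).
\]
It remains to apply Eq.~\eqref{active}, and Lemma~\ref{regen}(2) for
$\bar\mu$.
\end{IEEEproof}

\subsection{Indistinguishability}

\begin{prop}[Hidden Angles]\label{hidden}
Fix $\epsilon\in(0,1/2)$. Let $\mathcal H_\pm$ be the set of
$f:\Sigma^m\to[-1,1]$ that equal $\pm1$ on at least a fraction $1-\epsilon$ of
the contexts. Suppose a test finds the sign from $N$ symbols of $\alpha G_f$,
with probability at least $2/3$ for every
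$f\in\mathcal H_+\cup\mathcal H_-$. Then
\[
N\geq(2\cosh\alpha)^m\exp\big(-C\alpha^{-2}-C\alpha\sqrt m\big).
\]
\end{prop}
\begin{IEEEproof}
Necessarily $N\geq1$. If $s<s_0$, then $\alpha^{-2}>m/s_0$, and the right side
is at most $1$ for large $C$. So assume $s\geq s_0$.

For $0\leq i<L$, the events that a uniform context ends in an active key
followed by $i$ symbols are disjoint, and those $i$ symbols are uniform. So
under $\Pi_\pm$, the expected fraction of contexts with $f\neq\pm1$ is at most
\[
1-L\,U(\Act)+U(\Act)\sum_{i<L}\big(4\eta+\Pr(\vartheta>i)\big)\leq9\eta .
\]
Here we used Eq.~\eqref{cover} and $\E\vartheta\leq\eta L$. Thus
$\Pi_\pm(\mathcal H_\pm)\geq0.9$, and the test succeeds with probability at
least $0.6$ under each prior. The two averaged laws of the data must therefore
be at distance at least $0.2$.

Suppose that $N+T\leq1/(8p^\star)$. Start the chain from the context
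consisting only of $+1$, and run it for $N+T$ steps. Fix a family satisfying
the conclusion of Lemma~\ref{rare}. After any occurrence of an active key $u$,
the conditional probability that it occurs again is at most
\[
T\gamma^L+e^{-m^2}+(N+T)p^\star\leq\tfrac14 .
\]
Indeed, a return takes at least $L$ steps, Lemma~\ref{elem}(1) handles each
time up to $T$, and Lemma~\ref{regen}(1) handles the later times. Hence, under
either prior, the probability that some active key occurs more than $m$ times
is at most $2^{-m}+2^M4^{-m}\leq2^{1-m}$.

Now fix an output word in which no active key occurs more than $m$ times. Its
probability is a product of nonrandom factors and, for each $u\in\Act$, at
most $m$ factors of the form $D_u(v)$. By independence and the equality of
moments, its average is the same under both priors. The two averaged laws are
therefore within $2^{1-m}$.

Discard the first $T$ symbols. For each family, what remains is within
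$e^{-m^2}$ of a stationary stream. This contradicts the lower bound of $0.2$,
so $N+T>1/(8p^\star)$. Since $1/p^\star\geq2^{m/2}$ and $T=m^{O(1)}$, we get
$N\geq1/(16p^\star)$. Eq.~\eqref{Lsize} gives the stated form.
\end{IEEEproof}

\section{Sample Complexity of the Angle}

\subsection{A Lower Bound Near White Noise}

\begin{lem}[Random Signs]\label{weaklow}
If $s\leq1/576$, then $\Ns\geq2^{m/2}/(48\alpha^2)$.
\end{lem}
\begin{IEEEproof}
Let the values $f(w)$ be independent fair signs, and let $h=\pm f$. The angle
is $0$ or $\pi$. So with $N=\Ns\geq1$, the two averaged laws are at distance
at least $1/3$. Reveal also the context preceding each stream, and replace its
law by $U$. By Lemma~\ref{elem}(2), this changes each averaged law by at most
$2\sqrt s\leq1/12$. Call the resulting laws $Q_\pm$.

Read the first stream and then the second. Let $\Lambda$ be the sum of the
symbols that have so far followed the current context $w$, with those of the
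second stream multiplied by $\pm1$. The posterior mean of $f(w)$ is
$\tanh(\alpha\Lambda)$. Hence the next symbol has a conditional mean $b$ with
$|b|\leq\min(\alpha,\alpha^2|\Lambda|)$. Since $-\frac12\ln(1-b^2)\leq b^2$ in
this range, the chain rule gives
\[
\mathrm{KL}(U\|Q_\pm)\leq\alpha^4\sum_{2N\text{ steps}}\E_U\Lambda^2 .
\]

Write $w_n=X_{n-m+1}\cdots X_n$. The current stream contributes
$\sum_{i<n}\mathbf 1[w_i=w_n]X_{i+1}$ to $\Lambda$, up to sign. In its square,
each diagonal term has mean $2^{-m}$. An off-diagonal term with $i<j<n$ has
mean zero if $j-i>m$ or $n-j>m$, since then $X_{i+1}$ or $X_{j+1}$ lies in
none of the three windows. Otherwise its mean is at most
\[
U(w_i=w_j=w_n)\leq2^{-m-\max(j-i,\,n-j)} .
\]
To see this, note that $w_i=w_j$ has probability $2^{-m}$, and that $w_n=w_j$
then prescribes $n-j$ further symbols; the same holds with time reversed. The
off-diagonal terms sum to at most $6\cdot2^{-m}$.

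During the second stream, the first contributes a term with second moment
$N2^{-m}$, by independence of the streams and orthogonality of martingale
increments. So $\E_U\Lambda^2\leq16N2^{-m}$. By Pinsker's inequality, each
$Q_\pm$ is within $4\alpha^2N2^{-m/2}$ of $U$. Hence
$8\alpha^2N2^{-m/2}\geq1/6$.
\end{IEEEproof}

\subsection{Estimators}

\begin{lem}[Reduction to Inner Products]\label{reduce}
There is $\epsilon_0=\epsilon_0(\delta)>0$ with the following property.
Suppose that, for all $|f|,|h|\leq1$, one can estimate $\E_U[fh]$ with mean
absolute error at most $\epsilon_0$ from $N$ symbols of each stream. Then
\[
\Ns\leq2N+O\big(m(\cosh\alpha)^me^{2\sqrt s}\big).
\]
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{elem}(3) with $\eta=1/4$, any two rows of the $m$-step
transition matrix share mass at least
$\frac12(\cosh\alpha)^{-m}e^{-2\sqrt s}$. So two stretches of one stream,
separated by a gap of the stated order, are within $0.01$ of two independent
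streams. We can thus estimate $\E_U[f^2]$ and $\E_U[h^2]$ as well. All three
errors are at most $20\epsilon_0$ with probability above $2/3$. On
$\mathcal F_m$, the angle is a uniformly continuous function of these three
numbers.
\end{IEEEproof}

\begin{notn}
Fix $0<c_0\leq1/576$ with $6\sqrt{c_0}\leq\epsilon_0/2$. Put
$\tilde f=\alpha^{-1}\tanh(\alpha f)$, and define $\tilde h$ likewise. Then
$|\tilde f|\leq1$ and $|\tilde f\tilde h-fh|\leq\alpha^2$. Primes refer to the
second stream. The letters $L,M,\eta$ are chosen afresh below.
\end{notn}

\begin{lem}[Collisions of Contexts]\label{weakup}
If $s\leq c_0$, then $\Ns=O(2^{m/2}/\alpha^2)$.
\end{lem}
\begin{IEEEproof}
Let $\zeta_i\in\mathbb R^{\Sigma^m}$ have entry $X_{i+1}$ at the context
$w_i$, and zeros elsewhere. From $n+m$ symbols of each stream, form
\[
V=\sum_{i=0}^{n-1}\zeta_i,\qquad Y=\frac{2^m}{\alpha^2n^2}\,V\cdot V' .
\]
If $W,W'$ are the stationary densities of the contexts with respect to $U$,
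then $\E Y=\E_U[WW'\tilde f\tilde h]$. By Lemma~\ref{elem}(2), the bias is at
most $6\sqrt s\leq\epsilon_0/2$.

Let $\Gamma_l$ be the cross-covariance matrix of $\zeta_0$ and $\zeta_l$. The
entries of $\E[\zeta_0\zeta_l^{\mathsf T}]$ are bounded in absolute value by
the joint law of $(w_0,w_l)$. Apply Lemma~\ref{elem}(2) to $w_0$, and to the
last $\min(l,m)$ symbols of $w_l$ given $w_0$. This bounds the Frobenius norm:
\[
\|\Gamma_l\|_F=O\big(2^{-(m+\min(l,m))/2}\big).
\]
Any two rows of the $m$-step matrix are within $2\sqrt s\leq1/2$, so also
$\|\Gamma_l\|_F\leq2\cdot2^{-\lfloor(l-1)/m\rfloor}$. Using the first bound
for $l\leq m^2$ and the second beyond, we get
$\sum_l\|\Gamma_l\|_F=O(2^{-m/2})$.

Hence the covariance matrix $\Gamma$ of $V$ has $\|\Gamma\|_F=O(n2^{-m/2})$.
Also $\|\E V\|^2=O(\alpha^2n^22^{-m})$. By independence,
\begin{multline*}
\operatorname{Var}(V\cdot V')\leq\|\Gamma\|_F\|\Gamma'\|_F\\
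+\|\Gamma\|_F\|\E V'\|^2+\|\Gamma'\|_F\|\E V\|^2 .
\end{multline*}
So $\operatorname{Var}Y=O(x^2+x)$, where $x=2^{m/2}/(\alpha^2n)$. Choose $n$
to make $x$ a small constant, and apply Lemma~\ref{reduce}.
\end{IEEEproof}

For larger $s$, the contexts can be far from uniform. We then give each prefix
the same weight, and use collisions only on the last few symbols.

\begin{lem}[Seeing Most Prefixes]\label{prefix}
Let $M\leq m$, $\eta\in(0,1)$, and
$p=(2\cosh\alpha)^{-M}e^{-\sqrt{s/\eta}}$. Take
$n=\lceil2p^{-1}\ln(1/\eta)\rceil$ consecutive segments of length $m+1$ from
$\alpha G_f$, where $|f|\leq1$. The expected fraction of words in $\Sigma^M$
that begin no segment is at most $3\eta$.
\end{lem}
\begin{IEEEproof}
Call a segment \emph{favorable} for $u$ if, given the earlier segments, it
begins with $u$ with probability at least $p$. By Lemma~\ref{elem}(3) and
Markov's inequality, an independent uniform $u$ has at least $n/2$ favorable
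segments, except with probability $2\eta$. For fixed $u$, the probability that
there are this many and that all of them miss $u$ is at most
$(1-p)^{n/2}\leq\eta$.
\end{IEEEproof}

\begin{lem}[Collisions After a Prefix]\label{strongup}
There are $c,C>0$ such that, if $s\geq c_0$,
\[
\Ns\leq(2\cosh\alpha)^m\exp\big(-c\alpha^{-2}+C\sqrt s\big).
\]
\end{lem}
\begin{IEEEproof}
First suppose $\alpha\leq\alpha_0$, for a small constant $\alpha_0\leq1$. Put
$L=\lfloor c_0/(4\alpha^2)\rfloor\leq m/4$ and $M=m-L$, and take segments as
in Lemma~\ref{prefix}. For $u\in\Sigma^M$, write the first segment beginning
with $u$ as $uv_u\sigma_u$, where $|v_u|=L$. Summing over the prefixes seen in
both streams, let
\[
Y=\alpha^{-2}2^{L-M}\sum_u\mathbf 1[v_u=v'_u]\,\sigma_u\sigma'_u .
\]
Let $2^{-L}W_u$ be the conditional law of $v_u$, given the stream up to the
end of this occurrence of $u$. Put $W_u=0$ if $u$ is not seen. Define
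\begin{align*}
Y_1&=\alpha^{-1}2^{-M}\sum_uW_u(v'_u)\,\tilde f(uv'_u)\,\sigma'_u,\\
Y_2&=2^{-m}\sum_{u,v}W_u(v)W'_u(v)\,\tilde f(uv)\tilde h(uv).
\end{align*}
Given the second stream, $Y-Y_1$ is a sum of martingale differences in the
first, one for each newly seen prefix. Given the first stream, the same holds
for $Y_1-Y_2$ in the second. Each sum has at most $2^M$ terms, with
conditional variances at most $(\alpha^{-2}2^{L-M})^2$. So each has mean
square at most $\alpha^{-4}2^{-m/4}$.

Applying Lemma~\ref{elem}(2) to the prefixes seen in both streams, and
Lemma~\ref{prefix} to the rest, we obtain
\[
\E\big|Y-\E_U[fh]\big|\leq
2\alpha^{-2}2^{-m/8}+5\alpha\sqrt L+\alpha^2+6\eta .
\]
Here $5\alpha\sqrt L\leq\epsilon_0/4$ and $m\geq c_0/\alpha^2$. The error is
thus at most $\epsilon_0$ if $\eta$ and $\alpha_0$ are small. The number of
symbols used is
\begin{equation}\label{count}
O(m)\,(2\cosh\alpha)^m\,2^{-c_0/(4\alpha^2)}\,e^{O(\sqrt s)} .
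\end{equation}

Now suppose $\alpha>\alpha_0$. Take $I$ batches of segments as in
Lemma~\ref{prefix}, with $M=m$. In the stream continued indefinitely, the last
symbols of the first $I$ segments beginning with $w$ are independent, with
mean $\tanh(\alpha f(w))$. Clip their average to $[-\beta,\beta]$ and apply
$\alpha^{-1}\artanh$ to obtain $\hat f(w)$. Put $\hat f(w)=0$ if fewer than
$I$ such segments were observed. Then
\[
\E\,\E_U|\hat f-f|\leq\frac{\cosh^2A}{\alpha_0\sqrt I}+3I\eta .
\]
For large $I$ and then small $\eta$, the estimator $\E_U[\hat f\hat h]$ has
error at most $\epsilon_0$. Since $\alpha^{-2}=O(1)$, Eq.~\eqref{count} again
bounds the number of symbols.

The gap in Lemma~\ref{reduce} is also bounded by Eq.~\eqref{count}. Finally,
the factor $O(m)=O(s\alpha^{-2})$ is absorbed by changing $c$ and $C$, because
$s\geq c_0$.
\end{IEEEproof}

\subsection{The Two Regimes}

\begin{prop}[Sample Complexity of the Angle]\label{main}
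For every $A\geq1$ and $\delta\in(0,\pi/2)$ there are $c_0,c,C>0$ such that
the following hold for all $m\geq1$ and $0<\alpha\leq A$.
\begin{enumerate}
\item If $\alpha^2m\leq c_0$, then
\[
c\,\frac{2^{m/2}}{\alpha^2}\leq\Ns(m,\alpha)\leq C\,\frac{2^{m/2}}{\alpha^2}.
\]
\item If $\alpha^2m\geq c_0$, then
\[
-\frac C{\alpha^2}-C\alpha\sqrt m\leq
\ln\frac{\Ns(m,\alpha)}{(2\cosh\alpha)^m}
\leq-\frac c{\alpha^2}+C\alpha\sqrt m .
\]
\end{enumerate}
The lower bound in (2) holds even if the second stream is known to be the
coin $P_+$.
\end{prop}
\begin{IEEEproof}
Statement (1) is Lemmas~\ref{weaklow} and~\ref{weakup}, and the upper bound in
(2) is Lemma~\ref{strongup}. For the lower bound, take $h\equiv1$, and choose
$\epsilon>0$ with $\arccos(1-2\epsilon)<\pi/2-\delta$. Every
$f\in\mathcal H_\pm$ lies in $\mathcal F_m$ and has
$\pm\cos\angle(G_f,G_h)\geq1-2\epsilon$. So comparing an estimate of the angle
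with $\pi/2$ finds the sign. The second stream can be simulated, and
Proposition~\ref{hidden} applies.
\end{IEEEproof}

\section{Example}

Consider lowering $\alpha$ from $1$, for chains of large order $m$.
Proposition~\ref{main} gives the following costs, up to factors $e^{o(m)}$.
\begin{center}
\begin{tabular}{ll}
\hline
Scalar $\alpha$ & Symbols needed\\ \hline
$1$ & $(3.086\ldots)^m$\\
$0.1$, as in the example of~\cite{C18} & $(2.010\ldots)^m$\\
$m^{-a}$, with $0<a<1/2$ & $2^m$\\
$x/\sqrt m$, with $x$ large and fixed & $2^{(1-\Theta(x^{-2}))m}$\\
$x/\sqrt m$, with $x$ small and fixed & $2^{m/2}$\\ \hline
\end{tabular}
\end{center}
Weakening the signal makes the angle cheaper, because it moves the stationary
law toward the uniform weights of the inner product. Corrupting an observed
stream could never have this effect. Indeed, the scalar multiple is very
expensive to produce from data.

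\begin{cor}[Cost of Scalar Multiplication]
Let $\alpha=10^{-3}/\sqrt m$ and $n=10^9m$. Suppose a randomized procedure,
for every $f\in\mathcal F_m$, turns $N$ symbols of $G_f$ into $n$ symbols
whose law is within $0.1$ of that of $\alpha G_f$. Then
$N\geq(2\cosh1)^me^{-O(\sqrt m)}$.
\end{cor}
\begin{IEEEproof}
Take $\epsilon=10^{-3}$ and $f\in\mathcal H_\pm$. Under $\alpha G_f$, a
context has $f\neq\pm1$ with probability at most $0.002$, by
Lemma~\ref{elem}(2). With probability at least $0.99$, at most a quarter of
the $n$ contexts are of this kind. The conditional means of the symbols then
sum to at least $n\beta/2$ in the direction $\pm$. The sum of the symbols
differs from this by a martingale with variance at most $n$, and
$4/(n\beta^2)<0.01$. So the sum of the procedure's output has the correct sign
with probability at least $0.88$. Now apply Proposition~\ref{hidden} with
scalar $1$.
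\end{IEEEproof}

\section{Summary, Conclusion \& Future Work}

We found the limit of the identifiability of angles proposed in~\cite{C18}. At
a fixed noise level, any nontrivial accuracy costs $(2\cosh\alpha)^{m+o(m)}$
symbols. Saving a power of the number of contexts requires
$\alpha=O(m^{-1/2})$, and below this scale the cost is
$\Theta(2^{m/2}/\alpha^2)$. These are worst-case statements, and our constants
are far from optimal. We have not determined the coefficients of
$\alpha^{-2}$ and $\alpha\sqrt m$ in the exponent. Larger alphabets, and noise
that flips the observed symbols, also remain to be treated.

\end{document}
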